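# Sharp bounds on the global FDR of windowed Benjamini–Hochberg anomaly detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online anomaly detector can be built by running the Benjamini–Hochberg (BH) procedure on a moving window. For an i.i.d. series, Krönert, Célisse and Hattab showed that its long-run false discovery rate is governed by $\mathbb ER^*/\mathbb ER$. Here $R$ counts the rejections in a window, and $R^*$ counts them after one $p$-value is set to zero. Their closed-form tuning uses the heuristic $\mathbb ER^*=\mathbb ER+1$. This paper determines how far that heuristic can fail.

For i.i.d. $p$-values and any alternative, $\mathbb ER^*\le 1+\Psi(\mathbb ER)$, where $\Psi$ is constructed explicitly and satisfies
$$x+\sqrt x\le\Psi(x)\le x+\kappa\sqrt x,\qquad \kappa=2\sqrt{1-a^2}=1.0854\ldots,$$
with $a$ Shepp's optimal stopping constant. The bound is approached at every value of $\mathbb ER$ as the level tends to zero and the window grows, and $\kappa$ is optimal at every fixed level. The optimal constant is also found for a shared clean calibration set of tuned size. When null $p$-values are i.i.d. uniform and independent of otherwise arbitrary anomalies, BH at level $\alpha$ makes at most $\Psi(\alpha\mathbb ER)$ false discoveries on average, which is sharp in the same sense.

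## 1 Introduction

### 1.1 Context

A simple way to monitor a stream is to apply BH [2] at level $\alpha$ to the last $m$ $p$-values and to raise an alarm when the newest one is rejected. BH keeps the false discovery rate (FDR) of each window below $\alpha$. However, Krönert, Célisse and Hattab [1] showed that, for an i.i.d. series, the long-run proportion of false alarms is a different quantity. It is the modified FDR (mFDR) of a window: the expected number of false rejections divided by the expected number $\mu$ of rejections.

BH does not control mFDR, and the gap matters when alarms are rare. Since $\mu$ can be read from the alarm log without labels, it is natural to ask how large mFDR can be for a given $\mu$.

### 1.2 Related works

In [1, Proposition 2], mFDR is expressed through $\mathbb ER^*/\mathbb ER$. This ratio is then either estimated on a training series or replaced by $1+1/\mu$. The replacement is supported there by simulations, and its analysis is left open.

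Finner and Roters [4] computed the expected number of false rejections of BH under the global null. Ferreira and Zwinderman [3] obtained moment identities, and asymptotic mFDR control when a positive fraction of the hypotheses is rejected. Roquain and Villers [5] gave exact formulas for a known alternative, and Benditkis and Janssen [7] studied expected false rejections under martingale dependence.

Two finite-sample results are closest to the present ones. Zrnic et al. [6] bound the mFDR of BH in terms of a stability measure for the number of rejections, which depends on the data distribution. Meah, Blanchard and Roquain [8] give confidence bounds on the false discovery proportion of one BH run, with an iterated logarithm in the excess term. Neither identifies the worst case at a given $\mu$.

The proofs borrow the reverse martingale view of BH from Storey, Taylor and Siegmund [9]. The constant $a$ comes from the Brownian stopping problem of Shepp [10] and Walker [11]. Christensen and Fischer [12] used its solution to dominate the corresponding problem for sub-Gaussian random walks. The same strategy is followed here, but Poisson counts are not sub-Gaussian and need a different inequality (Lemma 1).

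The contributions are the following.

- For i.i.d. $p$-values, the largest ratio $\mathrm{mFDR}/\alpha$ over all levels, window lengths and alternatives is determined at every $\mu$. The heuristic misses a term of order $\mu^{-1/2}$.
- The optimal coefficient of this term is found for independent $p$-values, for a shared calibration set, and for arbitrary anomalies independent of the normal data.
- For such arbitrary anomalies, the bound extends to the full series if windows are disjoint. For overlapping windows, no bound below one holds at any alarm rate.

### 1.3 Description of the paper

Section 2 introduces the models and the function $\Psi$. Section 3 bounds the mFDR of one window and gives matching examples. Section 4 draws the consequences for the full series. Proofs are in the Appendix.

## 2 False alarms of windowed detectors

### 2.1 Statistical framework

Fix $\alpha\in(0,1)$. On a window $p_1,\dots,p_m$, BH rejects the $R$ smallest $p$-values, where
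$$R=\max\{0\le k\le m:\ \#\{i:p_i\le\alpha k/m\}\ge k\}.$$
Let $V$ be the number of normal observations rejected. Write $\mu=\mathbb ER$ and $\mathrm{mFDR}=\mathbb EV/\mu$. Three models are considered.

**(M1) Independent $p$-values.** The observations are i.i.d., and each is an anomaly with probability $\pi<1$. Its $p$-value is uniform if it is normal, and has an arbitrary distribution function $G$ otherwise. Put $F(t)=(1-\pi)t+\pi G(t)$.

**(M2) Shared calibration set.** The observations are as in (M1), but BH receives the empirical $p$-values $\hat p_i=n^{-1}\#\{l:U_l<p_i\}$. The variables $U_1,\dots,U_n$ are the true $p$-values of a clean calibration set, so they are i.i.d. uniform and independent of the window. As in [1], $n=\nu m/\alpha-1$ for an integer $\nu\ge1$.

**(M3) Arbitrary anomalies.** The positions and $p$-values of the anomalies are arbitrary. Given these, the normal $p$-values are i.i.d. uniform.

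With the calibration size in (M2), and $U_{(r)}$ denoting order statistics,
$$\hat p_i\le \alpha k/m\iff p_i\le U_{(\nu k)},\qquad 1\le k\le m. \tag{1}$$
For a normal observation this event has probability $\alpha k/m$. BH uses only these events, so the upper bounds for (M1) also cover empirical $p$-values with independent calibration sets of this size.

### 2.2 Description of the extremal function

Let $M(z)=\int_0^\infty e^{zy-y^2/2}\,dy$, so that $M'=1+zM$. The function $z/M(z)$ is maximal at Shepp's constant $a=0.83992\ldots$, the solution of $(1-a^2)M(a)=a$ [10]. Set
$$\beta=\max_z\frac z{M(z)}=1-a^2=0.29452\ldots,\qquad \kappa=2\sqrt\beta .$$

Let $\Pi$ be a unit-rate Poisson process with arrival times $\Gamma_1<\Gamma_2<\cdots$, and put $\Gamma_0=0$. For a nonnegative nondecreasing sequence $b=(b_j)_{j\ge0}$, write
$$J(b)=\max\{j\ge0:\Gamma_j\le b_j\}.$$

**Definition 1.** Put $s_0=0$ and $u_0\equiv0$. For $j\ge1$, let $s_j$ be the solution in $(s_{j-1},j)$ of
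$$u_{j-1}(s)=j-(1+1/j)s.$$
Let $u_j$ be the continuous function on $[0,\infty)$ with
$$u_j(t)=j-t\quad(t\le s_j),\qquad tu_j'(t)=j\,(u_{j-1}(t)-u_j(t))\quad(t>s_j).$$
For $\theta\in(0,1)$, let $J_\theta=J((\theta s_j)_j)$ and $x(\theta)=\theta\,\mathbb Es_{J_\theta}$. Define
$$\Psi(0)=0,\qquad \Psi(x(\theta))=\mathbb EJ_\theta .$$

The first values are $s_1=1/2$ and $s_2=(4+\sqrt{10})/6$.

**Theorem 1 (Step-up inequality).** *The function $\Psi$ is well defined, continuous, increasing and concave on $[0,\infty)$. It has the following properties.*

1. *Let $N(t)$ count the points in $[0,t]$ among $m'\le m$ independent uniform points of $[0,m]$. Fix $0\le t_0\le\dots\le t_L\le m$ and integers $c_0,\dots,c_L$ with $c_0\le0$. Let $\tau=t_k$ for the largest $k$ with $N(t_k)\ge c_k$. Then*
$$\mathbb EN(\tau)\le\Psi(\mathbb E\tau).$$
2. *For every $x\ge0$, $\ x+\sqrt x\le\Psi(x)\le x+\kappa\sqrt x$.*
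3. *The ratio $(\Psi(x)-x)/\sqrt x$ tends to $1$ as $x\to0$ and to $\kappa$ as $x\to\infty$.*

The proof is in Appendix A.4. At a fixed time, $\mathbb EN(t)\le t$. A step-up rule scans backwards and stops where the count is high, and $\Psi(x)-x$ is the most it can gain by doing so.

## 3 Local bounds on mFDR

In (M1), let $R^*$ be the number of rejections when $p_1$ is replaced by $0$. The first observation is rejected exactly when $p_1\le\alpha R^*/m$, and $R^*$ is independent of that observation. Hence, as in [1, 3],
$$\mathbb EV=(1-\pi)\alpha\,\mathbb ER^*,\qquad \mu=m\,\mathbb EF(\alpha R^*/m). \tag{2}$$

### 3.1 Motivating example

Let $G$ be uniform on $[0,1/\delta]$ with $\delta\ge1$, the family used in the experiments of [1]. Suppose that $\rho=\alpha(1-\pi+\pi\delta)<1$. As $m\to\infty$, equation (2) with Lemma 3 and equation (5) below gives
$$\mu\to\frac{\rho}{(1-\rho)^2},\qquad \mathbb ER^*\to\frac1{(1-\rho)^2}.$$
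The limits are $2$ and $4$ for $\rho=1/2$, and $90$ and $100$ for $\rho=0.9$. Thus $\mathbb ER^*-\mu$ can be of order $\sqrt\mu$ even when the alternative has a nonincreasing density.

### 3.2 Main result for i.i.d. $p$-values

**Theorem 2.** *In (M1), for all $m,\alpha,\pi$ and $G$, one has $\mathbb ER^*\le1+\Psi(\mu)$. Consequently*
$$\mathrm{mFDR}\le(1-\pi)\,\alpha\,\frac{1+\Psi(\mu)}\mu\le\alpha\Big(1+\frac\kappa{\sqrt\mu}+\frac1\mu\Big). \tag{3}$$
*These bounds are sharp in two senses.*

1. *For every $x>0$, there are models with $m\to\infty$, $\alpha\to0$ and $\pi\to0$ along which $\mu\to x$ and $\mathrm{mFDR}/\alpha\to(1+\Psi(x))/x$.*
2. *For every fixed $\alpha$, every $c<\kappa$ and every $C$, some model has $\mathrm{mFDR}>\alpha(1+c/\sqrt\mu+C/\mu)$.*

The proof is in Appendix A.5. The table compares the heuristic with the worst case, bracketed by Theorem 1.

| $\mu$ | $1$ | $4$ | $25$ | $100$ |
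|---|---|---|---|---|
| Heuristic factor $1+1/\mu$ | 2 | 1.25 | 1.04 | 1.01 |
| Worst factor $(1+\Psi(\mu))/\mu$ | 3 to 3.09 | 1.75 to 1.80 | 1.24 to 1.26 | 1.11 to 1.12 |

At one alarm per window, the worst case exceeds the heuristic by at least 50%. At no $\mu$ does it exceed it by more than $\kappa/2<55\%$. The examples use anomalies that are hard to detect, so they do not contradict the experiments of [1] in which almost all anomalies are found.

### 3.3 Extension to a shared calibration set

**Theorem 3.** *In (M2), with $\gamma=1+1/\nu$,*
$$\mathrm{mFDR}\le(1-\pi)\,\alpha\Big(1+\kappa\sqrt{\frac\gamma\mu}+\frac\gamma\mu\Big). \tag{4}$$
*For every fixed $\nu$ and rational $\alpha$, every $c<\kappa\sqrt\gamma$ and every $C$, some model has $\mathrm{mFDR}>\alpha(1+c/\sqrt\mu+C/\mu)$.*

The proof is in Appendix A.5. Rationality only ensures that $n$ can be an integer.

At the tuned size, shared and independent calibration sets give the same FDR on a window [1]. Their worst-case mFDR differs: for $\nu=1$, sharing multiplies the coefficient $\kappa$ by $\sqrt2$.

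### 3.4 Extension to arbitrary anomalies

**Theorem 4.** *In (M3), $\mathbb EV\le\Psi(\alpha\mu)$. In particular, if $\mu>0$,*
$$\mathrm{mFDR}\le\alpha+\kappa\sqrt{\alpha/\mu}.$$
*These bounds are sharp in two senses, even with an arbitrarily small proportion of anomalies.*

1. *For every $x>0$, there are models with $\alpha\to0$ along which $\alpha\mu\to x$ and $\mathbb EV\to\Psi(x)$.*
2. *For every fixed $\alpha$, every $c<\kappa$ and every $C$, some model has $\mathbb EV>\alpha\mu+c\sqrt{\alpha\mu}+C$.*

The excess is now of order $\sqrt\alpha$ at fixed $\mu$. This remains true for the version of mFDR used by Foster and Stine [13], which adds a constant to the denominator.

**Corollary 1.** *As $\alpha\to0$, the supremum of $\mathbb EV/(\mathbb ER+1)$ over all $m$ and all models (M3) is $(\tfrac12+o(1))\sqrt\alpha$.*

Both statements are proved in Appendix A.6.

The square-root term comes from stepping up. For the step-down procedure with the same critical values, a standard leave-one-out argument gives $\mathbb EV\le\alpha(\mathbb ER+1)$ in (M3). Indeed, a normal observation $i$ can be rejected only if $p_i\le\alpha(R^{(i)}+1)/m$, where $R^{(i)}\le R$ is the step-down count with $p_i$ replaced by $1$. For that procedure the heuristic factor is a valid bound.

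## 4 Global FDR over the full time series

The *overlapping detector* raises an alarm at time $t$ if BH, applied to the window ending at $t$, rejects observation $t$. The *disjoint detector* applies BH to consecutive blocks of length $m$ and reports at the end of each block. Let $\mathrm{FDP}_T$ be the proportion of false alarms among the alarms up to time $T$. Let $\hat\mu_T$ be the number of these alarms multiplied by $m/T$.

**Corollary 2 (Global bounds).**

1. *For the overlapping detector in (M1), $\hat\mu_T\to\mu$ and $\mathrm{FDP}_T\to\mathrm{mFDR}$ almost surely. The same holds in (M2) if the labelled windows and their calibration sets form a stationary, finitely dependent sequence, as in [1, Theorem 3]. The bounds and examples of Theorems 2 and 3 therefore apply to the global FDR.*
2. *For the disjoint detector in (M3) and any $\mu_0>0$, almost surely on the event $\{\liminf_T\hat\mu_T\ge\mu_0\}$,*
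$$\limsup_T\mathrm{FDP}_T\le\Psi(\alpha\mu_0)/\mu_0\le\alpha+\kappa\sqrt{\alpha/\mu_0}.$$

The second statement needs no stationarity. It has no analogue for overlapping windows.

**Proposition 1 (Failure under bursts).** *For all $\alpha,\zeta\in(0,1)$ and $\mu_0>0$, there are a window length $m$ and a model (M3) with periodic anomalies for which the overlapping detector satisfies, almost surely,*
$$\lim_T\hat\mu_T\ge\mu_0\qquad\text{and}\qquad\lim_T\mathrm{FDP}_T\ge1-\zeta.$$

Both statements are proved in Appendix A.7. In the example, almost all anomalies of a burst are missed when they arrive. They then raise the threshold applied to the normal observations that follow.

## 5 Conclusion

The alarm rate of a windowed BH detector bounds its global FDR, within the following limits.

- For i.i.d. $p$-values, the worst inflation factor is $(1+\Psi(\mu))/\mu$.
- A shared clean calibration set multiplies the optimal coefficient of $\mu^{-1/2}$ by $\sqrt{1+1/\nu}$.
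- For arbitrary anomalies independent of the normal data, disjoint windows have an excess of at most $\kappa\sqrt{\alpha/\mu}$, and overlapping windows have no guarantee.

The exact worst case when both $\alpha$ and $\mu$ are fixed is not determined here. Calibration sets that overlap only partially within a window are not covered.

## Appendix A: Proofs

Throughout, $\epsilon=1/\theta-1$, so that $\sum_{l\ge1}\theta^l=1/\epsilon$. Falling and rising factorials are written $(j)_l=j(j-1)\cdots(j-l+1)$ and $r^{[l]}=r(r+1)\cdots(r+l-1)$.

### A.1 A discrete counterpart of Shepp's majorant

**Lemma 1.** *For real $j>0$ and $t>0$,*
$$j-t\le\beta S_j(t),\qquad\text{where}\quad S_j(t)=\sum_{l\ge1}t^{-l}\prod_{i=0}^{l-1}(j-i)_+ .$$

*Proof.* Assume $d=j-t>0$, since otherwise there is nothing to prove. The only numerical information used is $0.29<\beta<1/3$.

If $j\le1$, then $d/S_j=dt/j\le j/4<\beta$.

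If $j>1$ and $d\le1/2$, the first two terms give $S_j\ge(1+d/t)(2-(1-d)/t)$. This is concave in $1/t\in[0,1/(1-d)]$, with endpoint values $2$ and $1/(1-d)\le2$. Hence $d/S_j\le d(1-d)<\beta$.

Now let $j>1$ and $d>1/2$.

*Step 1: comparison with $M$.* For real $j$, put $I_j=j\int_0^\infty(1+y)^{j-1}e^{-ty}dy$. For $j>0$,
$$I_j=\tfrac jt(1+I_{j-1}),\qquad S_j=\tfrac jt(1+S_{j-1}).$$
For $j\le0$, one has $I_j\le0=S_j$. By induction $S_j\ge I_j$.

Let $b=j-1/2$ and $z=2(\sqrt b-\sqrt t)>0$. For $w\ge0$,
$$2b\log(1+w)-t(2w+w^2)\ge2z\sqrt t\,w-2tw^2 .$$
Indeed, the difference vanishes at $0$ and has derivative $2b/(1+w)+2t(1+w)-4\sqrt{bt}\ge0$. Substituting $1+y=(1+w)^2$ gives
$$S_j\ge2j\int_0^\infty e^{2z\sqrt t\,w-2tw^2}dw=\frac{jM(z)}{\sqrt t}.$$
It remains to show that $Q=d\sqrt t/j$ is at most $\beta M(z)$.

*Step 2: elimination of $t$.* With $\sigma=\sqrt t$ and $q=(z^2+2)/4$, one has $d=\sigma z+q$ and $j=\sigma^2+d$. Let $z_0=\sqrt{2/3}$. If $z\ge z_0$, then $q\le z^2$, so $d\sigma\le zj$ and $Q\le z\le\beta M(z)$.

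If $z<z_0$, put $r=d/\sigma$. Then
$$\frac1Q=\frac{r-z}q+\frac1r\ge\frac{2\sqrt q-z}q .$$
Thus $Q\le k(z):=h^2(h+z)/8$, where $h=\sqrt{z^2+2}$.

*Step 3: $k\le\beta M$ on $[0,z_0]$.* The function $f=e^{-z^2/2}(k-\beta M)$ satisfies
$$e^{z^2/2}f'=k'-zk-\beta=\tfrac14-\beta+\tfrac18\,z(1-z^2)(z+h).$$
The product $z(1-z^2)(z+h)$ is log-concave on $(0,1)$, because each factor is; note that $(\log(z+h))'=1/h$. At $z_0$ the right side equals $1/3-\beta>0$. Hence the subset of $[0,z_0]$ where $f'>0$ is an interval ending at $z_0$, and $f$ is maximal at an endpoint. Finally,
$$k(0)=\sqrt2/4<0.29\,M(0)<\beta M(0),\qquad k(z_0)=z_0\le\beta M(z_0).\qquad\square$$

### A.2 The boundary and the Poisson limit

**Lemma 2.** *The $s_j$ and $u_j$ are well defined. Each $u_j$ is $C^1$, with $u_j'\ge-1$ and $u_j(t)\ge(j-t)_+$. For $j\ge1$ and $t>0$,*
$$\mathcal Lu_j(t):=\tfrac jt\,(u_{j-1}(t)-u_j(t))-u_j'(t)\le0,$$
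*with equality for $t\ge s_j$.*

*Proof.* Proceed by induction. The function $\varphi(t)=u_{j-1}(t)-j+(1+1/j)t$ is strictly increasing, and $\varphi(s_{j-1})=s_{j-1}/j-1<0<\varphi(j)$. This defines $s_j$.

For $t<s_j$, $\mathcal Lu_j=j\varphi(t)/t\le0$. Since $\varphi(s_j)=0$, the one-sided derivatives of $u_j$ agree at $s_j$. For $t>s_j$, the differential equation gives
$$(t^ju_j)'=jt^{j-1}u_{j-1}\ge0,\qquad \big(t^{j+1}(u_j'+1)\big)'=t^j(j+1+ju_{j-1}')>0 .$$
So $u_j\ge0$ and $u_j'\ge-1$, and the latter implies $u_j(t)\ge j-t$. $\square$

**Lemma 3.** *Let nondecreasing boundaries $b^{(i)}$ converge termwise to $b$, with $0\le b_j^{(i)}\le\rho j+C$ for fixed $\rho<1$ and $C$. Let $N_i$ be either $\Pi$, or the count in Theorem 1 with $m\to\infty$ and $m'/m\to1$. Put $J_i=\max\{j:N_i(b^{(i)}_j)\ge j\}$. Then $N_i(b^{(i)}_{J_i})=J_i$, and*
$$\mathbb EJ_i\to\mathbb EJ(b),\qquad\mathbb Eb^{(i)}_{J_i}\to\mathbb Eb_{J(b)}.$$

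*Proof.* The identity follows from the maximality of $J_i$. By Chernoff's bound, $\mathbb P(N_i(b^{(i)}_j)\ge j)$ decays geometrically in $j$, uniformly in $i$. For each $\ell$, the first $\ell$ points of $N_i$ converge in law to $(\Gamma_1,\dots,\Gamma_\ell)$, which has a density. These two facts give convergence in law and uniform integrability. $\square$

For $b_j=\rho j$, the variable $J(b)$ has the limit law of the number of BH rejections at level $\rho$ under the global null. This law is known [4]:
$$\mathbb P(J=j)=(1-\rho)e^{-\rho j}\frac{(\rho j)^j}{j!},\qquad\mathbb EJ=\frac\rho{(1-\rho)^2}. \tag{5}$$

### A.3 A Brownian lower bound

Let $B$ be a standard Brownian motion and let $\gamma>0$.

**Lemma 4.** *For each $\epsilon$, let $(Y_k)$ be a nonnegative nondecreasing random sequence, $(D_k)$ a random sequence, and $K$ a random index with $K\ge k$ whenever $D_k>0$. Suppose that, as $\epsilon\to0$ with $k(t)=\lfloor t/\epsilon^2\rfloor$ and $t>0$,*
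$$\epsilon Y_{k(t)}\to a\sqrt{\gamma t},\qquad\epsilon D_{k(t)}\to\sqrt\gamma B_t-t-a\sqrt{\gamma t}$$
*in finite-dimensional distributions. Then $\liminf\epsilon\,\mathbb EY_K\ge\gamma\beta$.*

*Proof.* For any finite set of times, $Y_K\ge\max_tY_{k(t)}\mathbb 1[D_{k(t)}>0]$. Apply Fatou's lemma and let the set increase to the positive rationals. After Brownian scaling, this gives
$$\liminf\epsilon\,\mathbb EY_K\ge\gamma a\,\mathbb E\sqrt H,\qquad H=\sup\{t:B_t>t+a\sqrt t\}.$$
By time inversion, $1/H$ has the law of $\sigma=\inf\{t:B_t>1+a\sqrt t\}$. This time is almost surely finite under every drift $y\ge0$. Girsanov's theorem therefore gives $\mathbb E\exp(yB_\sigma-y^2\sigma/2)=1$, that is,
$$\mathbb E\exp(ya\sqrt\sigma-y^2\sigma/2)=e^{-y}.$$
Integrating over $y>0$ yields $M(a)\,\mathbb E\sigma^{-1/2}=1$. Hence $a\,\mathbb E\sqrt H=a/M(a)=\beta$. $\square$

The lemma is used with the following functions, for a fixed $\eta\in(0,1)$:
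$$g(v)=\min(\eta v,a\sqrt{\gamma v}),\qquad\Lambda(v)=\frac{v-g(v)}{1+\epsilon}. \tag{6}$$
The slope of $\Lambda$ is at least $(1-\eta)/(1+\epsilon)$. If $\epsilon^2v\to t>0$, then $\epsilon(v-\Lambda(v))\to t+a\sqrt{\gamma t}$.

In particular, let $\gamma=1$ and let $b$ be a boundary with $\Lambda(j)-1\le b_j\le\Lambda(j)$. The central limit theorem and Lemma 4, with $Y_j=g(j)$ and $D_j=b_j-\Gamma_j$, give
$$\liminf_{\epsilon\to0}\ \epsilon\,\mathbb E\big[J(b)-(1+\epsilon)b_{J(b)}\big]\ge\beta. \tag{7}$$

### A.4 Proof of Theorem 1

Put $W(\theta)=\mathbb E[J_\theta-s_{J_\theta}]\ge0$. As $k$ decreases, $N(t_k)$ evolves by binomial thinning, and the index defining $\tau$ is a stopping time in this direction.

*Step 1: an explicit bound.* For $l\ge1$, the sequence $(N(t_k))_l/t_k^l$, taken as $0$ when $t_k=0$, is a reverse supermartingale with mean at most $(m')_l/m^l\le1$. Lemma 1 with $j=N(\tau)$ and $t=\tau/\theta$, which is trivial if $N(\tau)=0$, and optional stopping give
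$$\mathbb E[N(\tau)-\tau/\theta]\le\beta\sum_{l\ge1}\theta^l=\beta/\epsilon. \tag{8}$$

*Step 2: the exact bound.* The claim is that
$$\mathbb E[N(\tau)-\tau/\theta]\le W(\theta). \tag{9}$$
Set $t_{L+1}=m$ and $f_0(j)=j-t_0/\theta$. With the convention $0/0=1$, define
$$f_k(j)=\max\big\{j-t_k/\theta,\ \mathbb Ef_{k-1}(\mathrm{Bin}(j,t_{k-1}/t_k))\big\}.$$
By backward induction, the left side of (9) is at most $f_{L+1}(m')$.

The first two differences of $j\mapsto\mathbb Ef(\mathrm{Bin}(j,q))$ are $q\,\mathbb E\Delta f$ and $q^2\,\mathbb E\Delta^2f$. So every $f_k$ is nondecreasing and convex, and Jensen's inequality gives $f_{L+1}(m')\le\mathbb Ef_{L+1}(\Pi(m))$.

For $0<r\le t$ and $X_r\sim\mathrm{Bin}(j,r/t)$, differentiation and Lemma 2 give
$$\frac d{dr}\mathbb Eu_{X_r}(r)=-\mathbb E\,\mathcal Lu_{X_r}(r)\ge0,$$
where $\mathcal Lu_0=0$. Thus $\mathbb Eu_{X_r}(r)\le u_j(t)$, also at $r=0$ by continuity. By induction $f_k(j)\le u_j(t_k/\theta)$. Consequently, for every $T\ge m$,
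$$\mathbb E[N(\tau)-\tau/\theta]\le\mathbb Eu_{\Pi(m)}(m/\theta)\le\mathbb Eu_{\Pi(T)}(T/\theta).$$

Run backwards from $T$, the process $\Pi$ decreases by one at rate $\Pi(t)/t$. Stop it at $\sigma_T=\max\{t\le T:t\le\theta s_{\Pi(t)}\}$. Until then $\mathcal Lu=0$. By Dynkin's formula, the stopped process $u_{\Pi(t)}(t/\theta)$ is a martingale, and it is bounded given $\Pi(T)$. Hence
$$\mathbb Eu_{\Pi(T)}(T/\theta)=\mathbb E[\Pi(\sigma_T)-\sigma_T/\theta].$$
The variable on the right lies in $[0,J_\theta]$ and equals $J_\theta-s_{J_\theta}$ once $T\ge\theta s_{J_\theta}$. Since $J_\theta$ has geometric tails, dominated convergence proves (9).

By Lemma 3, (8) and (9) also hold with $(N(\tau),\tau)$ replaced by $(J(b),b_{J(b)})$, whenever $b_j\le\rho j$ for some $\rho<1$.

*Step 3: the function $\Psi$.* For $b_j=\rho j$, equation (5) gives $\mathbb EJ=x+\sqrt x$, where $x=\mathbb Eb_J=\rho^2/(1-\rho)^2$. Apply (9) to these boundaries and (8) to $b_j=\theta s_j$. This yields
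$$\frac1{4\epsilon}\le W(\theta)\le\frac\beta\epsilon. \tag{10}$$

The map $\theta\mapsto x(\theta)$ is strictly increasing, continuous by Lemma 3, and tends to $0$ at $0$. Optimizing (8) for the fixed boundary $(\theta s_j)$ gives
$$W(\theta)\le\mathbb EJ_\theta\le x(\theta)+\kappa\sqrt{x(\theta)}.$$
By (10), $x(\theta)\to\infty$ as $\theta\to1$. So $\Psi$ is well defined.

Applying (9) to each boundary $(\theta's_j)$ shows that
$$\Psi(x)=\min_{0<\theta<1}\{(1+\epsilon)x+W(\theta)\},\qquad x>0, \tag{11}$$
the minimum being attained where $x(\theta)=x$. Thus $\Psi$ is increasing and concave. Property 1 follows from (9) and (11). Property 2, and with it continuity at $0$, follows from (10) and (11).

By (7), (9) and (10), $\epsilon W(\theta)\to\beta$ as $\epsilon\to0$. The minimizer in (11) satisfies $\epsilon x\le\kappa\sqrt x$, so $\Psi(x)-x\sim\kappa\sqrt x$ as $x\to\infty$.

Finally, $\mathbb P(\Gamma_j\le\theta j)\le(e\theta)^j$. As $\theta\to0$, it follows that $\mathbb E[J_\theta;J_\theta\ge2]=O(\theta^2)$ and $\mathbb P(J_\theta=1)\sim\theta/2$. Hence $x(\theta)\sim\theta^2/4$ and $\Psi(x(\theta))\sim\theta/2$. $\square$

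### A.5 Proofs of Theorems 2 and 3

Let $C_k=\alpha k/m$ in (M1) and $C_k=U_{(\nu k)}$ in (M2). Put
$$v_k=mC_k/\alpha,\qquad N_k=\#\{2\le i\le m:p_i\le C_k\},\qquad K=\max\{1\le k\le m:N_k\ge k-1\}.$$
By maximality, $N_K=K-1$. In (M1), $K=R^*$. In both models, using (1) for (M2), the first observation is rejected exactly when $p_1\le C_K$. It is independent of $C_K$, so exchangeability gives
$$\mathbb EV=(1-\pi)\alpha\,\mathbb Ev_K,\qquad\mu=m\,\mathbb EF(C_K). \tag{12}$$

**Upper bound in Theorem 2.** Write $p_i=F^{-1}(\xi_i/m)$ with $\xi_i$ uniform on $[0,m]$. Apply Theorem 1 to $\xi_2,\dots,\xi_m$, with $t_j=mF(\alpha(j+1)/m)$ and $c_j=j$ for $0\le j<m$. Then $N(\tau)=R^*-1$ and $\mathbb E\tau=\mu$, which gives the bound.

**Statement 1 of Theorem 2.** Choose $\theta$ with $x(\theta)=x$. Let $m\to\infty$ and $\alpha\to0$, and set $\ell=\lfloor\sqrt m\rfloor$ and $\pi=\theta s_\ell/m$. For $1\le j\le\ell$, let $G$ spread mass $(s_j-s_{j-1})/s_\ell$ uniformly on $(\alpha j/m,\alpha(j+1)/m]$. Then
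$$t_j=(1-\pi)\alpha(j+1)+\theta s_{\min(j,\ell)}\longrightarrow\theta s_j,\qquad t_j\le(\alpha+\theta)j+1 .$$
Lemma 3 gives $\mu\to x$ and $\mathbb ER^*\to1+\Psi(x)$.

**Upper bound in Theorem 3.** Given $(C_i,N_i)_{i\ge k}$, the ratio $C_{k-1}/C_k$ has law $\mathrm{Beta}(\nu(k-1),\nu)$. Given also $C_{k-1}$, the count $N_{k-1}$ has law $\mathrm{Bin}(N_k,F(C_{k-1})/F(C_k))$. Therefore, for each $l\ge0$,
$$Z_k^{(l)}=\frac{(N_k)_l}{(mF(C_k))^l}\cdot\frac{(\nu v_k)^{l+1}}{(\nu k)^{[l+1]}}$$
is a reverse martingale. Since $\nu v_k=(n+1)C_k$, optional stopping gives
$$\mathbb EZ_K^{(l)}=\frac{(m-1)_l}{m^l}\cdot\frac{(n+1)^{l+1}}{(n+1)^{[l+1]}}\le1 .$$

Put $J=K-1$, $r=\nu K+1$ and $w=mF(C_K)/(\theta v_K)$. The claim is that
$$K(1-w)\le\gamma+\gamma\beta\sum_{l\ge1}\frac{(J)_l}{r^{[l]}}\Big(\frac\nu w\Big)^l. \tag{13}$$
This is clear if $J=0$ or $w\ge1$. Otherwise, let $\lambda=r/(J+r)$. Since $J+r=(\nu+1)K$, one has $\lambda\ge1/\gamma$. For $0\le i\le J$,
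$$\frac{J-i}{r+i}=\frac Jr-\frac{i(J+r)}{r(r+i)}\ge\frac{(\lambda J-i)_+}{\lambda r}.$$
So the sum in (13) is at least $S_{\lambda J}(\lambda rw/\nu)$. By Lemma 1, $\gamma\beta$ times this quantity is at least
$$(J-rw/\nu)_+\ge K(1-w)-1-w/\nu\ge K(1-w)-\gamma,$$
which proves (13).

Multiplying (13) by $v_K/K$ gives
$$v_K-(1+\epsilon)mF(C_K)\le\gamma Z_K^{(0)}+\gamma\beta\sum_{l\ge1}\theta^lZ_K^{(l)}.$$
Hence $\mathbb Ev_K\le\mu+\gamma+\epsilon\mu+\gamma\beta/\epsilon$. Optimizing over $\epsilon$ and using (12) proves (4).

**Optimality of the constants at fixed $\alpha$.** Take $\gamma=1$ in (M1) and $\gamma=1+1/\nu$ in (M2). Fix $\eta<1-\alpha$ in (6), so that $\Lambda$ has slope greater than $\alpha$ for small $\epsilon$. Take $m\ge\epsilon^{-5}$, with $\nu m/\alpha$ an integer in (M2). Define
$$mF(\alpha v/m)=\Lambda(v)\qquad(0\le v\le\epsilon^{-3}),$$
and continue $F$ affinely up to $F(1)=1$. Call the slope of this last piece $1-\pi$. Then $0<\pi\le\epsilon^2$, and $F$ has slope at least $1-\pi$ everywhere. So $F$ is a mixture of the required form.

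The function $y(v)=v-(1+\epsilon)mF(\alpha v/m)$ is nonnegative and nondecreasing, and equals $g$ on $[0,\epsilon^{-3}]$. Set $Y_k=y(v_k)$ and
$$D_k=N_k-k=[N_k-mF(C_k)]+[v_k-k]-[v_k-mF(C_k)].$$
Consider these three brackets at $k=k(t)$, multiplied by $\epsilon$.

- The second is zero in (M1). In (M2), the representation $v_k=(n+1)\Gamma_{\nu k}/(\nu\Gamma_{n+1})$ shows that it converges to $B''_t/\sqrt\nu$, for a Brownian motion $B''$. In both cases $\epsilon^2v_k\to t$ in probability.
- Given the calibration set, the first converges to a Brownian motion $B'_t$. This is the multinomial central limit theorem, since $\epsilon^2mF(C_k)\to t$ and $F(C_k)\to0$. The limit is therefore independent of $B''$.
- The third converges to $t+a\sqrt{\gamma t}$.

Lemma 4 and (12) now give
$$\liminf\epsilon\,(\mathbb Ev_K-(1+\epsilon)\mu)\ge\gamma\beta .$$
Suppose that $\mathrm{mFDR}\le\alpha(1+c/\sqrt\mu+C/\mu)$ in all these models, with $c\ge0$. Then $(1-\epsilon^2)\mathbb Ev_K\le\mu+c\sqrt\mu+C$. Maximizing over $\mu$ bounds the last limit by $c^2/4$. Hence $c\ge\kappa\sqrt\gamma$. $\square$

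### A.6 Proofs of Theorem 4 and Corollary 1

**Upper bound.** Condition on the anomalies, and let $N$ count the normal $p$-values multiplied by $m$. Take $t_k=\alpha k$, and let $c_k$ be $k$ minus the number of anomalous $p$-values at most $\alpha k/m$. Then $\tau=\alpha R$ and $N(\tau)=V$. Theorem 1 and Jensen's inequality give $\mathbb EV\le\Psi(\alpha\mu)$.

**Realizing a boundary.** Let $0=k_0<k_1<\cdots$ be integers with $\alpha k_j\le\rho j$ for some $\rho<1$. Fix $\ell$, and put $k_j'=k_{\min(j,\ell)}+(j-\ell)_+\le k_j$. For $1\le j\le\ell$, include $k_j-k_{j-1}-1$ anomalies with $p$-value $\alpha k_j/m$. All other observations are normal.

For $k'_j\le k<k'_{j+1}$, the BH condition at $k$ reads $N(\alpha k)\ge j+k-k_j'$. If it holds at some such $k>k_j'$, it also holds at $k'_{j+1}$. Therefore
$$R=k'_J,\qquad V=J,\qquad\text{where } J=\max\{j:N(\alpha k_j')\ge j\}.$$
Let $m\to\infty$ and then $\ell\to\infty$. The proportion of anomalies tends to zero. With $b_j=\alpha k_j$, Lemma 3 gives
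$$(\mathbb EV,\ \alpha\mu)\to(\mathbb EJ(b),\ \mathbb Eb_{J(b)}).$$

**Sharpness.** For statement 1, choose $\theta$ with $x(\theta)=x$, take $k_j=j+\lfloor\theta s_j/\alpha\rfloor$, and let $\alpha\to0$ using Lemma 3.

For statement 2, take $k_j=\lfloor\Lambda(j)/\alpha\rfloor$ with $\gamma=1$ and $\eta<1-\alpha$. This sequence is strictly increasing for small $\epsilon$. A bound $\mathbb EV\le\alpha\mu+c\sqrt{\alpha\mu}+C$ with $c\ge0$ would make the left side of (7) at most $c^2/4$. Hence $c\ge\kappa$.

**Corollary 1.** For $\mu\le4$, property 3 of Theorem 1 gives, uniformly in $\mu$,
$$\frac{\Psi(\alpha\mu)}{\mu+1}\le(1+o(1))\frac{\sqrt{\alpha\mu}}{\mu+1}\le\big(\tfrac12+o(1)\big)\sqrt\alpha .$$
For $\mu>4$ the ratio is at most $\alpha+\frac25\kappa\sqrt\alpha$, and $\frac25\kappa<\frac12$.

Conversely, take $k_j=\lceil\alpha^{-1/2}\rceil+j-1$ for $j\ge1$. As at the end of Appendix A.4, $\mathbb P(J(b)=1)\sim\sqrt\alpha$ and $\mathbb E[J(b);J(b)\ge2]=O(\alpha)$. For $m$ large enough in terms of $\alpha$, this gives $\mathbb EV\sim\sqrt\alpha$ and $\mu\to1$. $\square$

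### A.7 Proofs of Corollary 2 and Proposition 1

**Corollary 2.** In statement 1, the indicators of an alarm and of a false alarm are stationary and finitely dependent. By exchangeability within a window, their means are $\mu/m>0$ and $\mathbb EV/m$. The strong law of large numbers gives both limits. This is the argument of [1, Theorem 2].

In statement 2, condition on the anomalies. Let $\bar V$ and $\bar R$ be the averages of $V$ and $R$ over the completed blocks. Theorem 4 and concavity give $\mathbb E\bar V\le\Psi(\alpha\mathbb E\bar R)$. The blocks are independent and the counts are bounded by $m$, so $\bar V-\mathbb E\bar V$ and $\bar R-\mathbb E\bar R$ tend to zero almost surely. The claim follows because $\Psi$ is continuous and $\Psi(x)/x$ is nonincreasing. $\square$

**Proposition 1.** Fix $q\in(0,\alpha)$, and let $y_0\in(0,1)$ solve $y_0+(1-y_0)q=q/\alpha$. Take $0<\eta<\min(y_0,1-y_0)$. Each period has length $2m$ and begins with $\lfloor(y_0+\eta)m\rfloor$ anomalies of $p$-value $q$. Its remaining observations are normal.

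Let $m\to\infty$. Consider a window with a fraction $y$ of anomalies. By the Dvoretzky–Kiefer–Wolfowitz inequality, its empirical distribution function is within $o_{\mathbb P}(1)$ of $y\mathbb 1[t\ge q]+(1-y)t$ in the uniform norm, with an error bound independent of $y$.

If $y\le y_0-\eta$, this function is at most $t/\alpha-\eta(1-q)$ for all $t\ge q$. The BH threshold is then below $q$ with probability tending to one. The window ending at the $i$-th anomaly of a burst contains exactly $i$ anomalies. So the expected number of true alarms per period is at most $2\eta m+o(m)$.

The next $(1-y_0-\eta)m+O(1)$ observations are normal, and their windows contain the whole burst. For these windows, the limiting function at $q$ equals $q/\alpha+\eta(1-q)$. The threshold is then at least $q$ with probability tending to one. So the expected number of false alarms per period is at least $(1-y_0-\eta)qm-o(m)$.

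After the first period, the counts per period are stationary and 1-dependent, so the strong law applies. Choosing $\eta$ small and then $m$ large gives both claims. $\square$
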